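# A Square-Root Law for Fixed Document Representations in the TCat Model of Text Classification

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Joachims' TCat model gives an error bound $\kappa/(n+1)$ for a Support Vector Machine (SVM) trained on $n$ examples, where $\kappa$ can stay constant as the vocabulary grows. This paper asks whether the bag of words can be replaced by a representation of low dimension. The representation may be any nonlinear map, but it is fixed before the task is known, and the classifier on top of it is linear. Documents are sets of distinct words and have equal length.

Suppose the number of word sets is fixed, and each informative set contains at least $f$ words and at least eight times as many as a document takes from it. We prove that beating random guessing by a constant on every task requires $\Omega(\sqrt f/\log f)$ dimensions. For pure concepts, where each class draws from its own set of $f$ words, $O(\sqrt f)$ dimensions beat random guessing by $1/(4\kappa)$. The exponent $1/2$ is therefore optimal. For pure concepts with uniformly distributed documents, we also show that no representation of odd dimension $d$ improves on keeping $d$ arbitrary words by more than a factor $d+2$ in worst-case error.

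## 1. INTRODUCTION

There are two possible reasons why SVMs cope with the high dimension of text. The dimension may be harmless, or it may be unnecessary. Joachims [13] proved the first for an abstract model of text classification, the TCat-concepts. His bound depends on the normalized inverse margin, which he suggests reading as an effective number of parameters. The natural next step would be to make this reading literal, with a single compact representation of documents that serves all tasks and whose dimension depends only on the margin. Hashed features and pretrained embeddings are used in this way.

This paper shows that this improvement is impossible, and determines how much compression is available. It thereby gives lower bounds of the kind requested in [13, Section 7], for SVMs that work on a fixed representation. Pure concepts with $\kappa=16$ illustrate the main result. On the bag of words, the SVM has expected error at most $16/(n+1)$, whatever the vocabulary size $2f$. Yet for any fixed representation of dimension $o(\sqrt f/\log f)$, some task forces every hyperplane to have error $1/2-o(1)$. In dimension $2\lceil\sqrt{2f}\rceil$, error at most $1/2-1/64$ is always attainable.

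Section 2 defines the setting. Section 3 describes the pure concepts and constructs the representation of square-root dimension. Section 4 proves the lower bound for general TCat-concepts. Section 5 treats uniformly distributed documents, and Section 6 compares the results with the margin bound.

## 2. TCAT-CONCEPTS AND REPRESENTATIONS

The parameters
$$TCat([p_1:n_1:f_1],\dots,[p_s:n_s:f_s])$$
describe a vocabulary of $\sum_i f_i$ words. A *concept* is a partition of the vocabulary into sets of sizes $f_1,\dots,f_s$. A document is *positive* if it has $p_i$ words from the $i$-th set for every $i$, and *negative* if it has $n_i$ words from the $i$-th set for every $i$. A *task* is a concept together with a distribution on its positive and negative documents.

Throughout, documents consist of distinct words, so $p_i,n_i\le f_i$. Both classes have the same length $l=\sum p_i=\sum n_i$, since otherwise the length would reveal the label. Set $i$ is *informative* if $p_i\neq n_i$, and we assume that such a set exists. The size of the smallest informative set is denoted by $f_*$.

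Let $a=\sum p_i^2/f_i$, $b=\sum p_in_i/f_i$ and $c=\sum n_i^2/f_i$. By [13, Theorem 2], the unbiased hard-margin SVM on the bag of words satisfies, for every task,
$$\mathcal E(Err^n(h_{SVM}))\le \frac{\kappa}{n+1},\qquad \kappa=l\,\frac{a+2b+c}{ac-b^2}. \tag{1}$$

**DEFINITION 1 (ADVANTAGE OF A REPRESENTATION).** *A representation of dimension $d$ is an arbitrary map $\varphi$ from documents to $\mathbb R^d$. It has advantage $\gamma\in(0,1/2]$ for given TCat parameters if, for every task with these parameters, some affine hyperplane in $\mathbb R^d$ has error at most $1/2-\gamma$.*

The map may depend on the parameters, but not on the task. Its precision and running time are unrestricted. The hyperplane may depend on everything, so the lower bounds hold for any amount of training data.

We write $D=d+1$ and append a constant coordinate $1$ to $\varphi$, so that a hyperplane is a vector $w\in\mathbb R^D$. There are finitely many documents. By shifting thresholds slightly, we may assume that no document lies on a hyperplane used for classification. In the literature on sign-rank, the least dimension with a given advantage is called approximate sign-rank [7], up to the constant coordinate.

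## 3. PROPERTIES OF PURE CONCEPTS

The *pure* concepts have the parameters $TCat([p:0:f],[0:p:f])$. Half of the $2f$ words are positive and half are negative, and a document consists of $p$ words of its own class. Three properties make these concepts look easy to compress.

**Large Margin.** Equation (1) holds with $\kappa=2f/p$. This is constant when the document length grows in proportion to the vocabulary.

**Few Words Suffice for Each Single Task.** Fix a task and then draw $d$ words at random. A document contains none of them with probability $(1-1/\kappa)^d$. All other documents are classified correctly by weights $\pm1$.

**Large Rectangles.** Take any distribution on documents and any distribution on concepts. Some word occurs in a fraction at least $1/\kappa$ of the documents, and it has the same class in at least half of the concepts. None of these documents has the opposite label under any of these concepts. So there is always a large rectangle from which one label is absent. Lower bounds that rest on the lack of such rectangles cannot grow with $f$.

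Some compression is indeed possible for all tasks at once.

**THEOREM 1 (GRID REPRESENTATION).** *For pure concepts there is a representation with coordinates in $\{0,1\}$, dimension $2\lceil\sqrt{2f}\rceil$, and advantage $1/(4\kappa)$.*

PROOF. Let $q=\lceil\sqrt{2f}\rceil$, so that $q^2\le 4f$. Place the words in a $q\times q$ grid. For each document $x$, choose a row $r(x)$ containing at least $p/q$ of its words. The first $q$ coordinates of $\varphi(x)$ indicate this row. The other $q$ coordinates indicate which positions of this row hold a word of $x$.

Fix a concept, a column $j$, and a label $y$. Consider the rule that predicts $y$ if position $(r(x),j)$ holds a word of $x$ and holds a word of class $y$, and predicts $-y$ otherwise. The first condition is a coordinate of $\varphi(x)$. The second is a linear function of the row indicator. The rule compares their sum with $3/2$, so it is a hyperplane.

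On a document of class $-y$ the rule is always correct. On a document of class $y$ it is correct for at least $p/q$ of the $q$ columns. For uniformly random $j$ and $y$, every document of the concept is thus classified correctly with probability at least
$$\frac12+\frac{p}{2q^2}\ge\frac12+\frac1{4\kappa}.$$
For any distribution on the documents, some pair $(j,y)$ is at least as good as this average. $\square$

## 4. A LOWER BOUND FOR ALL REPRESENTATIONS

The proof that Theorem 1 is nearly optimal has three steps. The first reduces a TCat-concept to a problem about subsets. The second summarizes documents and hyperplanes by $O(D\ln(D/\gamma))$ bits each. The third finds a document on which the representation fails. It does so by deleting words from a random set, at a total cost proportional to the product of the two summary lengths.

In this section $\varphi$ has dimension $d\ge1$ and advantage $\gamma$. We assume that
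$$f_i\ge 8\max(p_i,n_i)\quad\text{for every informative set } i, \tag{2}$$
and that $g=\lfloor f_*/(8s)\rfloor$ is at least $1$. Put $k=4g$, and let $\mu$ be the uniform distribution on the subsets of $[k]$. All constants in $O(\cdot)$ are absolute.

### 4.1 Step 1: Reducing TCat-Concepts to Subsets

**LEMMA 1 (RANDOMIZED HYPERPLANES).** *There are nonzero vectors $z_x\in\mathbb R^D$, one for each $g$-element set $x\subseteq[k]$, and finitely supported distributions $\pi_A$ on $\mathbb R^D$, one for each $A\subseteq[k]$, such that*
$$\Pr_{w\sim\pi_A}(w\cdot z_x>0)\ge \tfrac12+\gamma\qquad\text{whenever }x\subseteq A. \tag{3}$$
*Moreover, the average $\bar\pi=\mathcal E_{A\sim\mu}\,\pi_A$ is invariant under $w\mapsto -w$.*

PROOF. Let $I_+$ contain the indices with $p_i>n_i$, and $I_-$ those with $p_i<n_i$. Both classes have the same length. Hence there are integers $t_{ij}\ge0$, for $i\in I_+$ and $j\in I_-$, with
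$$\sum_j t_{ij}=p_i-n_i,\qquad \sum_i t_{ij}=n_j-p_j.$$

Reserve $\min(p_i,n_i)$ *common* words for each set $i$. Also reserve $k$ disjoint *bundles*, each containing $\lceil t_{ij}/g\rceil$ further words of *type* $(i,j)$ for every pair $(i,j)$.

For $A\subseteq[k]$, define a concept as follows. Common words go to their own sets. A word of type $(i,j)$ goes to set $i$ if its bundle belongs to $A$, and to set $j$ otherwise. An informative set $i$ receives at most
$$\min(p_i,n_i)+4|p_i-n_i|+4gs\le 4\max(p_i,n_i)+f_*/2\le f_i$$
words. So the reserved words exist, and the rest of the vocabulary can fill every set to its prescribed size.

For a set $x$ of $g$ bundles, fix a document consisting of all common words and, for each $(i,j)$, exactly $t_{ij}$ words of type $(i,j)$ from these bundles. This document is positive for the concept of $A$ if $x\subseteq A$. It is negative if $x\cap A=\emptyset$. Let $z_x$ be its representation with the constant coordinate appended.

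Fix $A$. For every distribution on these positive and negative documents, some hyperplane has accuracy at least $1/2+\gamma$. Hyperplanes induce only finitely many labelings. By the minimax theorem, there is a finitely supported $\pi_A$ that classifies each of these documents correctly with probability at least $1/2+\gamma$.

Do this for one set from each complementary pair, and define $\pi_{[k]\setminus A}$ as the reflection of $\pi_A$. Then (3) holds for both sets, and $\bar\pi$ is symmetric. $\square$

### 4.2 Step 2: Summarizing Documents and Hyperplanes

A *cell* is the set of combinations, with strictly positive coefficients, of at most $D$ vectors in $\mathbb R^D$. These vectors are its *generators*. The origin is the cell without generators. A vector $u$ *crosses* a cell if $\operatorname{sign}(u\cdot v)\in\{-1,0,1\}$ is not constant as $v$ ranges over the cell. This happens only if $u\cdot v>0>u\cdot v'$ for two generators $v,v'$.

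The next lemma is a form of Clarkson's cutting construction [8]; see also [5]. We include a proof to track the dependence on $D$.

**LEMMA 2 (CUTTINGS).** *Let $\lambda$ be a finitely supported distribution on $\mathbb R^D$, with $D\ge2$, and let $0<\eta\le1/2$. Then $\mathbb R^D$ has a partition into $(D/\eta)^{O(D)}$ cells such that each cell is crossed by $u\sim\lambda$ with probability at most $\eta$.*

PROOF. The ranges $\{u: u\cdot v>0>u\cdot v'\}$ are intersections of two halfspaces, so they have VC-dimension $O(D)$. By the $\varepsilon$-net theorem [12], some set of $O((D/\varepsilon)\ln(1/\varepsilon))$ nonzero vectors meets every range of probability at least $\varepsilon$. Take $\varepsilon=\eta/D^2$ and add the $D$ coordinate vectors. This gives $r=(D/\eta)^{O(1)}$ vectors.

The hyperplanes orthogonal to these vectors divide $\mathbb R^D$ into at most $(r+1)^D$ chambers, each a pointed cone. Choose a vector in the relative interior of each nonzero face of the arrangement. Every chain of faces then generates a cell, and these cells partition $\mathbb R^D$. This is the barycentric subdivision.

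A chamber has at most $r^D$ maximal chains, since each step down intersects a face with one of the $r$ hyperplanes. Hence there are at most $2^Dr^D(r+1)^D$ cells.

The generators of a cell lie in a common closed chamber. So for any two of them, the range $\{u:u\cdot v>0>u\cdot v'\}$ misses the net and has probability below $\eta/D^2$. A union bound over ordered pairs of generators completes the proof. $\square$

We apply the lemma twice, first to documents and then to hyperplanes. Below, a distribution $\nu$ on $[K]$ is treated as a vector in $\mathbb R^K$.

**LEMMA 3 (FINITE SUMMARIES).** *There are integers $K,K'\le(D/\gamma)^{O(D)}$, an assignment of a class $j(x)\in[K]$ to each $g$-element set $x$, and a map $\alpha:\mathbb R^D\to\{0,1\}^K$ with the following properties. Write $\alpha_A=\mathcal E_{w\sim\pi_A}\,\alpha(w)$.*

*(a) If $x\subseteq A$, then coordinate $j(x)$ of $\alpha_A$ is at least $1/2+\gamma$.*

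*(b) For every distribution $\nu$ on $[K]$, the family*
$$\mathcal G(\nu)=\{A:\ \nu\cdot\alpha_A\le 1/2+\gamma/4\}$$
*satisfies $\mu(\mathcal G(\nu))\ge\gamma/5$.*

*(c) For every distribution $\nu$ on $[K]$, there is a map $\beta_\nu:\mathbb R^D\to\{0,1\}^K$ with at most $K'$ values such that, for all $w$,*
$$\beta_\nu(w)\ge\alpha(w)\ \text{ coordinatewise},\qquad \nu\cdot\beta_\nu(w)\le\nu\cdot\alpha(w)+\gamma/4.$$

PROOF. Apply Lemma 2 to $\bar\pi$ with $\eta=\gamma/4$. Let $X_1,\dots,X_K$ be the cells other than the origin, and let $j(x)$ be the index of the cell containing $z_x$. Set $\alpha(w)_j=1$ if $w\cdot v>0$ for some generator $v$ of $X_j$, and $\alpha(w)_j=0$ otherwise.

If $w\cdot z_x>0$, then $\alpha(w)_{j(x)}=1$. Thus (a) follows from (3).

If $\alpha(w)_j=\alpha(-w)_j=1$, then $w$ crosses $X_j$. Since $\bar\pi$ is symmetric, every coordinate of $\mathcal E_{A\sim\mu}\,\alpha_A$ is at most $(1+\eta)/2=1/2+\gamma/8$. Markov's inequality gives
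$$\mu(\mathcal G(\nu))\ge 1-\frac{1/2+\gamma/8}{1/2+\gamma/4}\ge\frac\gamma5,$$
which is (b).

For (c), draw $j\sim\nu$ and then a uniformly random generator of $X_j$. Apply Lemma 2 to the resulting distribution with $\eta=\gamma/(4D)$. The number of cells has a bound $K'\le(D/\gamma)^{O(D)}$ that does not depend on $\nu$. For $w$ in a cell $\Gamma$ of this partition, define
$$\beta_\nu(w)_j=\max_{w'\in\Gamma}\alpha(w')_j.$$
Then $\beta_\nu(w)\ge\alpha(w)$. The two differ in coordinate $j$ only if some generator of $X_j$ crosses $\Gamma$. Since $X_j$ has at most $D$ generators, the set of such $j$ has $\nu$-probability at most $D\eta=\gamma/4$. $\square$

### 4.3 Step 3: Finding a Hard Document

The last ingredient shrinks a random set until it fits inside a member of a given family. Its cost is measured by a bound on probabilities, and bounds of this kind multiply under repetition.

**LEMMA 4 (SHRINKING A RANDOM SET).** *For every nonempty family $\mathcal G$ of subsets of $[k]$, there are transition probabilities $P_{\mathcal G}(S,S')$ with two properties. First, $P_{\mathcal G}(S,S')>0$ implies $S'\subseteq S\cap A$ for some $A\in\mathcal G$. Second,*
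$$\sum_S\mu(S)P_{\mathcal G}(S,S')\le\frac{\mu(S')}{\mu(\mathcal G)}\qquad\text{for all }S'. \tag{4}$$

PROOF. Let $\mathcal H\supseteq\mathcal G$ consist of all subsets of members of $\mathcal G$. It is closed under taking subsets. By Harris' inequality [10], $\mu(\mathcal U\mid\mathcal H)\le\mu(\mathcal U)$ for every family $\mathcal U$ that is closed under taking supersets. By Strassen's theorem [16], this domination yields a coupling of $S\sim\mu$ and $S'\sim\mu(\cdot\mid\mathcal H)$ with $S'\subseteq S$.

Let $P_{\mathcal G}$ be the conditional law of $S'$ given $S$. It is defined for every $S$, because $\mu$ has full support. The left side of (4) equals $\mu(S'\mid\mathcal H)$, which is at most $\mu(S')/\mu(\mathcal G)$. $\square$

We also use the regret bound for exponential weights [6, Theorem 2.2]. Let $\beta_1,\dots,\beta_m\in[0,1]^K$ and $\theta=\sqrt{8\ln K/m}$. Let $\nu_t(j)$ be proportional to $\exp(\theta\sum_{i<t}\beta_i(j))$. Then
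$$\max_j\sum_{t=1}^m\beta_t(j)\le\sum_{t=1}^m\nu_t\cdot\beta_t+\sqrt{(m\ln K)/2}. \tag{5}$$

Together with the lemmas, this gives the main result.

**THEOREM 2 (DIMENSION OF TCAT-CONCEPTS).** *There is an absolute constant $C$ with the following property. Consider TCat parameters as in Section 2 that satisfy (2). If a representation of dimension $d\ge1$ has advantage $\gamma$, then*
$$\frac{f_*}{s}\le C\,\frac{(d+1)^2}{\gamma^2}\,\ln^2\frac{d+1}{\gamma}.$$

PROOF. The claim is trivial if $f_*<8s$, so assume $g\ge1$. Let $m=\lceil64\gamma^{-2}\ln(4K)\rceil$. Draw $S_0\sim\mu$, and repeat the following for $t=1,\dots,m$.

1. Compute the exponential weights $\nu_t$ from $\beta_1,\dots,\beta_{t-1}$.
2. Draw $S_t$ from $P_{\mathcal G(\nu_t)}(S_{t-1},\cdot)$.
3. Choose $A_t\in\mathcal G(\nu_t)$ with $S_t\subseteq A_t$, by a fixed rule.
4. Draw $w_t\sim\pi_{A_t}$ and put $\beta_t=\beta_{\nu_t}(w_t)$.

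The sets $S_t$ decrease, so $S_m\subseteq A_t$ for all $t$. We bound the probability of $|S_m|<g$ from both sides.

*Lower bound.* Condition on everything that happens before $w_t$ is drawn. Then $\alpha(w_t)$ has mean $\alpha_{A_t}$. By Lemma 3(c) and the definition of $\mathcal G(\nu_t)$, the mean of $\nu_t\cdot\beta_t$ is at most $1/2+\gamma/2$.

We use the Hoeffding–Azuma inequality. A sum of $m$ martingale differences, each confined to a conditional range of length $1$, exceeds $\gamma m/8$ with probability at most $e^{-\gamma^2m/32}\le(4K)^{-2}$. Apply this $K+1$ times. With probability at least $7/8$,
$$\sum_t\alpha_{A_t}(j)\le\sum_t\alpha(w_t)_j+\frac{\gamma m}8\quad\text{for all }j,$$
and
$$\sum_t\nu_t\cdot\beta_t\le\Big(\frac12+\frac\gamma2\Big)m+\frac{\gamma m}8 .$$
The last term of (5) is also at most $\gamma m/8$. Since $\alpha(w_t)\le\beta_t$, on this event we have
$$\sum_t\alpha_{A_t}(j)\le\Big(\frac12+\frac{7\gamma}8\Big)m\quad\text{for all }j. \tag{6}$$

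If $S_m$ contained a $g$-element set $x$, then $x\subseteq A_t$ for all $t$. Lemma 3(a) would give $\sum_t\alpha_{A_t}(j(x))\ge(1/2+\gamma)m$, which contradicts (6). Hence
$$\Pr(|S_m|<g)\ge7/8. \tag{7}$$

*Upper bound.* Call $\tau=(\beta_1,\dots,\beta_m)$ the transcript. Given its first $t-1$ entries, the next entry has at most $K'$ possible values. So there are at most $(K')^m$ transcripts.

A fixed transcript determines $\nu_1,\dots,\nu_m$, and with them the transition probabilities $P_1,\dots,P_m$ used in step 2. In each round, the probability of producing the prescribed entry $\beta_t$ is at most $1$. Therefore, for every set $S$,
$$\Pr(\text{transcript }\tau,\ S_m=S)\le(\mu P_1\cdots P_m)(S)\le(5/\gamma)^m\mu(S).$$
The last inequality applies (4) and Lemma 3(b) once per round.

Hoeffding's inequality gives $\mu(\{S:|S|<k/4\})\le e^{-k/8}$. Summing over all transcripts and all sets with fewer than $g=k/4$ elements yields
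$$\Pr(|S_m|<g)\le(5K'/\gamma)^m e^{-k/8}. \tag{8}$$

Comparing (7) and (8),
$$k\le8m\ln(5K'/\gamma)+2=O\big(\gamma^{-2}D^2\ln^2(D/\gamma)\big).$$
Finally, $k=4g\ge f_*/(4s)$. $\square$

For pure concepts, $s=2$, $f_*=f$, and condition (2) says that $\kappa\ge16$. Theorems 1 and 2 then combine as follows.

**COROLLARY 1 (SQUARE-ROOT LAW).** *Fix $\kappa\ge16$ and $0<\gamma\le1/(4\kappa)$. For pure concepts with $2f/p=\kappa$, the least dimension of a representation with advantage $\gamma$ is $\Omega(\sqrt f/\log f)$ and $O(\sqrt f)$ as $f\to\infty$.*

## 5. UNIFORMLY DISTRIBUTED DOCUMENTS

Theorem 2 uses a distribution that is chosen against the representation. This section fixes the distribution, and shows that plain feature selection is then almost optimal.

For a pure concept, let the label be a fair coin and let the document be uniform within its class. Let $E_d$ be the smallest number for which some representation of dimension $d$ admits, for every pure concept, a hyperplane with error at most $E_d$. Define
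$$\rho_j=\binom{f-j}{p}\Big/\binom fp .$$
This is the probability that a document misses $j$ given words of its class.

**THEOREM 3 (NEAR-OPTIMALITY OF KEEPING WORDS).** *For $d=2j-1$ with $1\le j\le f$,*
$$\frac{\rho_j}{2(d+2)}\le E_d\le\frac{\rho_j}2 .$$
*The upper bound is attained by keeping any $d$ words.*

PROOF. Among any $d$ words, at least $j$ belong to the same class. Predict this class exactly when the document contains one of those words. The error is at most $\rho_j/2$.

For the lower bound, assume $j<f$, since $\rho_f=0$. Fix a representation, and let $z_x\in\mathbb R^D$ be the vector of document $x$, where $D=2j$. Identify the concepts with the vectors $\sigma\in\{\pm1\}^{2f}$ that sum to zero. Choose an optimal hyperplane $w_\sigma$ for each concept, with $w_{-\sigma}=-w_\sigma$.

The concepts are the vertices of the polytope
$$Q=\Big\{u\in[-1,1]^{2f}:\sum_iu_i=0\Big\}.$$
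On a face of dimension $e$, at most $e+1$ coordinates are nonconstant.

Define $W:Q\to\mathbb R^D$ as follows. At the barycenter of each face, $W$ is the average of $w_\sigma$ over the vertices of that face. Extend $W$ linearly over the barycentric subdivision. Then $W$ is continuous and odd. It maps each face into the convex hull of the $w_\sigma$ at its vertices.

Since $D<\dim Q=2f-1$, the $D$-skeleton of $Q$ avoids the origin. It is $(D-1)$-connected, because $Q$ is contractible. By the Borsuk–Ulam theorem [15, Proposition 5.3.2], a $(D-1)$-connected space with a free involution has no equivariant map to $S^{D-1}$. So $W$ vanishes somewhere on a face of dimension at most $D$. By Carathéodory's theorem, this face has at most $D+1=d+2$ vertices $\sigma_i$ with
$$\sum_i\lambda_iw_{\sigma_i}=0,\qquad\lambda_i\ge0,\qquad\sum_i\lambda_i=1. \tag{9}$$

These concepts agree outside a set of at most $2j+1$ words. So at least $f-j$ words have the same class in all of them. Take any document $x$ made of these words. It has the same label in all the concepts $\sigma_i$. By (9), the nonzero numbers $w_{\sigma_i}\cdot z_x$ cannot all have the same sign, so one of the hyperplanes misclassifies $x$.

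Such documents have total probability at least $\rho_j/2$, and each has the same probability under every $\sigma_i$. The errors of the at most $d+2$ hyperplanes therefore sum to at least $\rho_j/2$. $\square$

Two consequences follow.

* Zero error is impossible at $j=f-p$ and possible at $j=f-p+1$. For $p<f$, the least dimension that separates all pure concepts exactly is thus $2(f-p)$ or $2(f-p)+1$.
* Suppose $\kappa\to\infty$, $d=o(f)$, and $d/(\kappa\ln(d+2))\to\infty$. For $j\le f-p$ we have $\rho_j=\prod_{i<j}(1-p/(f-i))$, and hence
$$E_d=\exp\big(-(1+o(1))\,d/\kappa\big).$$
In this range, no fixed representation has a better error exponent than keeping $d$ words.

## 6. COMPARING THE RESULTS WITH THE MARGIN BOUND

Table 1 collects the results for pure concepts.

| Requirement | Resources |
|---|---|
| SVM on the bag of words, expected error $\varepsilon$ [13] | at most $\lceil\kappa/\varepsilon\rceil$ examples |
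| Fixed representation, uniform documents, error $\varepsilon$, in the range above | $(1+o(1))\,\kappa\ln(1/\varepsilon)$ dimensions |
| Fixed representation, all distributions, constant $\kappa\ge16$ and $\gamma\le1/(4\kappa)$ | $\sqrt f$ dimensions, up to a factor $O(\log f)$ |
| Fixed representation, zero error, $p<f$ | $2(f-p)$ or $2(f-p)+1$ dimensions |

**Table 1: Resources for pure concepts with $\kappa=2f/p$.**

For uniform documents, $\kappa$ does act as a number of parameters: it is the number of features needed to divide the error by $e$. In the distribution-free setting of (1), this interpretation fails.

The failure is not special to pure concepts. Take any parameters satisfying (2), and multiply all $p_i$, $n_i$ and $f_i$ by an integer $L$. The bound (1) does not change. By Theorem 2, the dimension needed for any fixed advantage is $\Omega(\sqrt L/\log L)$.

## 7. LIMITATIONS OF THE RESULTS AND OPEN QUESTIONS

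First, the representation must be fixed before the task. This covers latent semantic indexing or an encoder trained on a background corpus. It does not cover fitting them to the documents of the task itself. For a random representation, the theorems apply to each outcome, and the hard task depends on that outcome. Section 3 shows that this dependence is necessary.

Second, the upper bound of Theorem 1 is proved only for pure concepts and for advantage $1/(4\kappa)$. Theorem 2 holds for every advantage and for overlapping word sets, but it may not be tight there. In particular, I do not know whether error $1/100$ on all pure tasks requires dimension linear in $f$. The logarithmic gap in Corollary 1 and the factor $d+2$ in Theorem 3 also remain.

Finally, documents here have no repeated words, which corresponds to exponent zero in the generalized Zipf's law of [13]. Allowing repetitions only adds tasks, so Theorem 2 remains true, although the constant in (1) grows. Prescribing a particular frequency profile is not treated. The constants in Theorem 2 are not meant for predictions on real collections.

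## 8. RELATED WORK

Ben-David, Eiron and Simon [3] initiated the study of which concept classes embed into low-dimensional halfspaces. Kamath, Montasser and Srebro [14] treat random embeddings that may fail on a small part of each fixed task. For those, the margin does control the dimension. Weller et al. [17] study limits of fixed embeddings in retrieval.

For exact separation, Hatami, Hosseini and Meng [11] used the Borsuk–Ulam theorem to show that a constant margin does not bound the dimension. Frick, Hosseini and Vasileuski [9] showed that keeping coordinates is asymptotically optimal for exact separation of Gap Hamming Distance. The skeleton argument in Theorem 3 follows their use of the skeleton of the cube. Theorem 3 adds the optimal error, within a factor $d+2$, in every odd dimension.

Chornomaz, Moran and Waknine [7] introduced approximate sign-rank. They combined topology with convexity to obtain a lower bound for large-margin halfspaces of order at most $1/\varepsilon$ at error $\varepsilon$, which is a constant in the regime of Theorem 2. The step from (9) to an error bound is in the same spirit.

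The work closest to Theorem 2 is that of Bindua, Hatami, Karimi and Robere [4] on approximate sign-rank. To my knowledge, they obtain a bound of roughly $\sqrt N$ for the class of all large-margin halfspaces in $\mathbb R^N$, by means of monochromatic rectangles. A lower bound for that class does not transfer to a subclass such as the pure concepts. Section 3 shows that a rectangle argument cannot supply one either. I know of no earlier lower bound for pure concepts that grows with $f$ at constant $\kappa$ and constant error.

The row-and-column device in Theorem 1 comes from simultaneous-message protocols for equality [1, 2]. The product of two summary lengths in Theorem 2 has a counterpart in the lower bound of Babai and Kimmel [2]. Cuttings, exponential weights and monotone couplings are standard tools. The new element is their combination in Step 3. Each round reveals only the summary of one sampled hyperplane, and inequality (4) charges that information once, however many later rounds depend on it.

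## 9. SUMMARY AND CONCLUSIONS

The margin of a TCat-concept bounds the number of training examples, but not the dimension of a representation that must serve all tasks. Under condition (2), with a fixed number of word sets, any constant advantage over guessing requires a dimension of order at least $\sqrt{f_*}/\log f_*$. For pure concepts and small constant advantage, a grid construction matches this bound up to the logarithm. For pure concepts with uniform documents, keeping $d$ words is within a factor $d+2$ of the best representation of odd dimension $d$. In this model, the ability of SVMs to work in high dimension cannot be replaced by a better fixed choice of few features.
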